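# An Asymptotically Tight Approximation Threshold for Lot Sizing in Co-Production Systems with Bounded Surplus Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

We study uncapacitated lot sizing when a production run yields several products in fixed proportions. Suppose that a run yields at most $\delta$ products, and that storing or discarding unwanted output costs at most $\kappa$ times the variable cost of making it. We identify an explicit function $\rho(\delta,\kappa)=\Theta(\ln\delta+\kappa^{2/3}\ln^{1/3}\delta)$ that determines how well the problem can be approximated. As $\delta\to\infty$ with $\ln(1+\kappa)=o(\ln\delta)$, a deterministic polynomial algorithm achieves the ratio $(1+o(1))\rho$, and achieving $(1-o(1))\rho$ is NP-hard. For all fixed $\delta$ and $\kappa$ the algorithm has a constant ratio, whatever the numbers of periods, products and co-production units. The guarantee is relative to a compact plant location relaxation. In the same asymptotic regime, no lower bound computable in polynomial time has a better worst-case ratio to leading order, unless P = NP.

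**Keywords:** Co-production; Lot sizing; Approximation algorithms; Integrality gap; Hardness of approximation.

## 1 Introduction

In a co-production system, one run makes several products at once. A die may stamp different parts from one sheet, a mould may have cavities of different shapes, and a supplier may sell materials only in bundles. The planner chooses which combinations to run, when, and in what volume. Since the proportions within a combination are fixed, meeting the demand for one product can create a surplus of another.

For a single product, lot sizing is solved by dynamic programming (Wagner and Whitin, 1958), and its plant location relaxation is exact (Krarup and Bilde, 1977). Ağralı (2012) gives a polynomial algorithm for a single combination of co-products. Suzanne et al. (2020) study a main product with a by-product whose storage is limited.

The closest work to ours is Pamuk et al. (2022), who introduce the model with a choice among overlapping combinations. They prove strong NP-hardness, propose valid inequalities, and design a heuristic and a branch-and-cut algorithm. Their four formulations, two of them of plant location type, all give the same linear programming (LP) bound. They ask for stronger formulations and further heuristics. To our knowledge, no worst-case guarantee has been established for a formulation or a heuristic for this model.

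Approximation algorithms are known for joint replenishment, where items share setup costs (Levi et al., 2006; Nagarajan and Shi, 2016; Bosman and Olver, 2020). In those models the quantity of each item is chosen separately, so no surplus is forced.

With one period and only setup costs, co-production is set cover. For sets of size at most $\delta$, the ratio $1+\ln\delta$ is achievable (Chvátal, 1979) and $\ln\delta-O(\ln\ln\delta)$ is NP-hard (Trevisan, 2001, building on Feige, 1998). Randomized rounding extends such guarantees to covering programs with sparse columns (Kolliopoulos and Young, 2005; Chekuri and Quanrud, 2019). These results do not account for the cost of surplus. Also, over $T$ periods a run contributes to as many as $\delta T$ demands, so their sparsity parameter grows with the horizon.

Bhaskara et al. (2015) study a related static trade-off between the sparsity of a nonnegative solution and its $\ell_1$ error. Their quadratic lower bound assumes that a planted problem is hard. Chen et al. (2025) study fixed charge transportation, including a bicriteria algorithm that may violate demands. Our plans meet every demand on time, and our lower bound assumes only P ≠ NP.

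Our contributions are as follows.

i) We determine the approximation threshold, including its leading constant, as $\delta\to\infty$ with $\ln(1+\kappa)=o(\ln\delta)$. Within this range it is asymptotic to $\ln\delta$ when $\kappa\ll\ln\delta$, and to $(2\kappa^2\ln\delta)^{1/3}$ when $\kappa\gg\ln\delta$. The lower bound needs only one period, while the upper bound holds for every horizon.

ii) We show that a compact relaxation attains this threshold and has a bounded gap for all fixed $\delta$ and $\kappa$. The relaxation of Pamuk et al. has an unbounded gap already for $\delta=1$ and $\kappa=0$, even with all their $(l,S,j)$ inequalities.

iii) We give a rounding method whose loss does not depend on the horizon. It rearranges a fractional plan into intervals by a preemptive scheduling rule of Sahni (1979). One random event then controls all the shortages that a given repair must cover.

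Section 2 defines the problem, states the main results and proves the lower bound. Section 3 gives the formulation and the structure of its fractional solutions. Section 4 describes the algorithm, Section 5 analyzes it, and Section 6 concludes.

## 2 Problem Description and Mathematical Model

### 2.1 The Model

There are periods $t=1,\dots,T$, products $j\in J$, and co-production units (CUs) $i\in I$. One unit of CU $i$ yields $\alpha_i^j$ units of product $j$. Running CU $i$ in period $t$ has fixed cost $f_t^i$ and variable cost $c_t^i$. Product $j$ has demand $d_t^j$ and holding cost $h_t^j$. All data are nonnegative rationals, and every product is made by some CU.

We also allow product $j$ to be discarded at unit cost $g_t^j\in[0,\infty]$, where $\infty$ forbids disposal. With production $x$, setups $y$, inventory $s$, disposal $z$, and $s_0^j=0$, the problem is

$$
\begin{aligned}
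\textbf{IP:}\quad \text{minimize}\quad&\sum_t\Big(\sum_i (f_t^iy_t^i+c_t^ix_t^i)+\sum_j(h_t^js_t^j+g_t^jz_t^j)\Big)\\
\text{subject to}\quad&s_{t-1}^j+\sum_i\alpha_i^jx_t^i-z_t^j-s_t^j=d_t^j &&\forall j,t,\\
&x_t^i>0\ \Rightarrow\ y_t^i=1&&\forall i,t,\\
&x,s,z\ge0,\quad y\text{ binary}.
\end{aligned}
$$

Let OPT be its optimal value. The model of Pamuk et al. (2022) is the case $g\equiv\infty$. They write the implication as $x_t^i\le M_t^iy_t^i$, where $M_t^i$ is the volume that covers all remaining demand for the products of CU $i$. Any plan can be truncated to this volume at no extra cost. Both of our main theorems apply to their model.

A *run* is a pair $o=(i,t)$. We write $t(o)$ for its period and $f_o,c_o,\alpha_o^j$ for its data. Let $H_t^j=\sum_{t'<t}h_{t'}^j$. A unit of product $j$ that is made by run $o$ and serves no demand must be kept to the end or discarded. The least cost of doing so is

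$$
\gamma_o^j=\min\Big\{H_{T+1}^j,\ \min_{t(o)\le t\le T}(H_t^j+g_t^j)\Big\}-H_{t(o)}^j .
$$

For an integer $\delta$ and a rational $\kappa\ge0$, let $\mathcal C(\delta,\kappa)$ be the class of instances in which every CU yields at most $\delta$ products and

$$
\sum_j\alpha_o^j\gamma_o^j\le\kappa\,c_o\qquad\text{for every run }o. \tag{1}
$$

Pamuk et al. call $\delta$ the density. Free disposal gives $\kappa=0$. Without disposal, $\kappa$ bounds the cost of holding output to the end of the horizon relative to its production cost, so it may grow with $T$.

Some condition on surplus is necessary for a constant ratio. With $T=1$, $\delta=2$ and prohibitive holding costs, IP contains pure fixed charge transportation: nodes are products and edges are CUs. That problem has no constant-factor approximation unless P = NP (Chen et al., 2025).

### 2.2 Main Results

The classes are nested, so we assume $\delta\ge3$ and put $L=\ln\delta>1$. For $\mu\ge1$ define

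$$
\psi(\mu)=1-\frac{1+\ln\mu}{\mu},\qquad \beta(\mu)=1+(1+\kappa)(\mu-1).
$$

Both functions are strictly increasing, and $\beta\psi$ ranges from $0$ to $\infty$. Define $\mu^*$ and $\rho=\rho(\delta,\kappa)$ by

$$
\beta(\mu^*)\,\psi(\mu^*)=L,\qquad \rho=\beta(\mu^*). \tag{2}
$$

Informally, overproducing by a factor $\mu$ multiplies the volume-dependent costs by at most $\beta(\mu)$. It makes shortages rare once setups are multiplied by about $L/\psi(\mu)$. Equation (2) balances these two factors.

**Proposition 1.** *We have $\rho>L$ and $\rho=\Theta(L+\kappa^{2/3}L^{1/3})$, with absolute constants. As $\delta\to\infty$, we have $\rho\sim L$ if $\kappa/L\to0$, and $\rho\sim(2\kappa^2L)^{1/3}$ if $\kappa/L\to\infty$.*

*Proof.* Since $\psi<1$, we have $\rho>L\ge\ln3$. Hence $\mu^*-1=(\rho-1)/(1+\kappa)=\Theta(\rho/(1+\kappa))$. Also $\psi(\mu)\sim(\mu-1)^2/2$ as $\mu\to1$, and $\psi(\mu)\to1$ as $\mu\to\infty$. Thus (2) gives $L=\Theta(\min\{\rho,\rho^3/(1+\kappa)^2\})$, which yields the order of $\rho$. In the first limit $\mu^*\to\infty$, so $\rho\sim L$. In the second $\mu^*\to1$, so $\rho^3/(2\kappa^2)\sim L$. □

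Let LP denote the optimal value of the compact relaxation defined in Section 3.1. It satisfies $\mathrm{LP}\le\mathrm{OPT}$.

**Theorem 1.** *There is a deterministic algorithm that, given $\delta\ge 3$, $\kappa$ and an instance in $\mathcal C(\delta,\kappa)$, finds a feasible plan of cost at most*

$$
\Big(1+\frac2L\Big)\Big(1+\frac{\ln(11(1+\kappa)L)}{L}\Big)\,\rho\cdot\mathrm{LP}.
$$

*Its running time is polynomial in the input size and $\kappa$.*

**Theorem 2.** *There is an absolute constant $K_0$ with the following property. Fix $\delta\ge3$ and a rational $\kappa\ge0$ for which*

$$
\Big(1-K_0\,\frac{\sqrt L+\ln(1+\kappa)}{L}\Big)\rho \tag{3}
$$

*exceeds 1. Then it is NP-hard to approximate OPT within the factor (3) on $\mathcal C(\delta,\kappa)$. This holds with one period, unit demands, yields in $\{0,1\}$, and no disposal.*

**Corollary 1.**

(a) *Assume P ≠ NP, and let $\delta\to\infty$ with $\ln(1+\kappa)=o(\ln\delta)$. The best polynomial-time approximation ratio on $\mathcal C(\delta,\kappa)$ is $(1+o(1))\rho$. So is the best worst-case ratio between OPT and a polynomial-time computable lower bound, and LP attains it.*

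(b) *With free disposal, the ratio $\ln\delta+2\ln\ln\delta+O(1)$ is achievable for every horizon.*

*Proof.* In (a), the factors multiplying $\rho$ in both theorems tend to 1. A computable lower bound within a factor $r$ of OPT approximates OPT within $r$, so Theorem 2 applies to such bounds. In (b), equation (2) reads $\rho-1-\ln\rho=L$. Hence $\rho=L+\ln L+O(1)$, and Theorem 1 gives the claim. □

### 2.3 Hardness of Approximation

The reduction uses partition systems, as in Feige (1998) and Trevisan (2001). It balances two kinds of cost, as Guha and Khuller (1999) do for facility location. The additional difficulty is that a plan may give arbitrary real volumes to its CUs. We use two published results.

LABEL COVER. We are given a simple bipartite graph $(U,V,E)$ with left degree $D_U$ and right degree $D_V$, alphabets $\Sigma_U$ and $\Sigma_V$, and maps $\pi_e:\Sigma_U\to\Sigma_V$. A labeling satisfies the edge $e=uv$ if $\pi_e$ maps the label of $u$ to the label of $v$.

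**Fact 1** (Arora et al., 1998; Raz, 1998; for this regular form, Feige, 1998). *There is an absolute constant $K_1$ such that, for every fixed $\eta\in(0,1/2)$, it is NP-hard to distinguish instances in which all edges can be satisfied from instances in which at most a fraction $\eta$ can. The degrees and alphabet sizes depend only on $\eta$ and are at most $\eta^{-K_1}$.*

**Fact 2** (Haussler and Welzl, 1987). *There is an absolute constant $K_2\ge1$ such that, for $p\in(0,1/2)$, every finite set $X\subset\mathbb R^n$ has a subset of size at most $K_2(n/p)\ln(n/p)$ that meets every open halfspace containing at least $p|X|$ points of $X$.*

We first bound the probability of a shortage from below, for arbitrary volumes. The proof uses the classical exponential change of measure.

**Proposition 2.** *Let $Z_b$ be finitely many independent nonnegative random variables with finite supports, and let $p_b=\Pr(Z_b>0)$. Suppose that $p_b\le1/2$ for all $b$, that $\sum_bp_b^2\le1$ and $\sum_bp_b\le\lambda$, and that $\sum_b\mathbb EZ_b=\mu\ge1$. Then*

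$$
\Pr\Big(\sum_bZ_b<1\Big)\ge\exp\Big(-\big(\sqrt{\lambda\psi(\mu)}+6\big)^2\Big).
$$

*Proof.* We may assume $\sum_bp_b=\lambda$ and omit the variables with $p_b=0$. Let $Y_b$ be the sum of a Poisson$(p_b)$ number of independent copies of $Z_b$ conditioned to be positive. Take the $Y_b$ independent, and put $Y=\sum_bY_b$.

Independently for each $b$, keep $Y_b$ with probability $(1-p_b)\exp(p_b)\ge\exp(-p_b^2)$, and otherwise replace it by $\infty$. The resulting variable is positive with probability exactly $p_b$, and it stochastically dominates $Z_b$. Hence

$$
\Pr\Big(\sum_bZ_b<1\Big)\ge\exp(-1)\Pr(Y<1). \tag{4}
$$

For $w>0$ let $\nu(w)=\sum_b\Pr(Z_b=w)$, so that $\sum_w\nu(w)=\lambda$ and $\sum_ww\nu(w)=\mu$. For $\theta\ge0$ put

$$
\Lambda(\theta)=-\ln\mathbb E\exp(-\theta Y)=\sum_w\nu(w)\big(1-\exp(-\theta w)\big).
$$

Let $R=\lambda\psi(\mu)$. Jensen's inequality and maximization over $\theta$ give

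$$
\Lambda(\theta)-\theta\le\lambda\big(1-\exp(-\theta\mu/\lambda)\big)-\theta\le R. \tag{5}
$$

Under the tilted measure with density $\exp(\Lambda-\theta Y)$, the variable $Y$ has mean $\Lambda'$ and variance $-\Lambda''$. Define

$$
\chi=\Lambda-\theta\Lambda'=\sum_w\nu(w)\big(1-(1+\theta w)\exp(-\theta w)\big)\in[0,\lambda].
$$

The inequality $\exp(x)\ge1+x+x^2/2$ for $x\ge0$ gives $-\theta^2\Lambda''\le2\chi$.

Choose $\theta>0$ such that $\theta(1-\Lambda')=1+3\sqrt\chi$. Such a value exists by continuity: the left side starts at $0$ and tends to infinity, while the right side starts at $1$ and is bounded.

By Chebyshev's inequality, the event $|\theta Y-\theta\Lambda'|\le3\sqrt\chi$ has tilted probability at least $7/9$. On this event $Y<1$ and $\theta Y-\Lambda\ge-\chi-3\sqrt\chi$. Therefore

$$
\Pr(Y<1)\ge\tfrac79\exp(-\chi-3\sqrt\chi).
$$

By (5), $\chi=(\Lambda-\theta)+\theta(1-\Lambda')\le R+1+3\sqrt\chi$. It follows that $\sqrt\chi\le\sqrt R+4$, and then $\chi+3\sqrt\chi\le R+6\sqrt R+25$. Together with (4), this proves the claim. □

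Next we choose costs for which no trade-off between setups and volume does better than $\rho$.

**Proposition 3.** *There are $f^*,c^*>0$ with $f^*+c^*=1$ and $f^*\ge1/(2\rho^2)$ such that*

$$
f^*L/\psi(\mu)+c^*\beta(\mu)\ge\rho\qquad\text{for all }\mu>1.
$$

*Proof.* With $x=\ln\mu$ we have $\psi'=x/\mu^2$ and

$$
\mu^4\big(2\psi'^2-\psi\psi''\big)=2x^2-(\exp(x)-1-x)(1-2x).
$$

This is positive for $x\ge1/2$. It is also positive for $0<x<1/2$, where $\exp(x)-1-x\le x^2$. Hence $1/\psi$ is convex, and so is the function to be bounded.

Choose $f^*/c^*=(1+\kappa)\psi(\mu^*)^2/(L\psi'(\mu^*))$. The derivative then vanishes at $\mu^*$, where the value is $\rho$ by (2). Since $\psi(\mu^*)=L/\rho$ and $\psi'\le1$, we have $f^*/c^*\ge1/\rho^2$. Thus $f^*\ge1/(2\rho^2)$. □

**Proof of Theorem 2.** Set

$$
\ell=2\rho^3,\qquad\eta=\frac1{4\ell^3L},\qquad Q=\eta^{-K_1},\qquad p=\frac{K_2Q^3L}{\delta}.
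$$

By Proposition 1, $\ln(1/p)=L-O(\ln(2L(1+\kappa)))$. If $K_0$ is large enough, positivity of (3) implies $\ln(1/p)>36$. Put $L'=(\sqrt{\ln(1/p)}-6)^2$. Then

$$
0<L'\le L,\qquad L'\ge L-O\big(\sqrt L+\ln(1+\kappa)\big). \tag{6}
$$

*Construction.* Take a LABEL COVER instance from Fact 1 and write $D=D_V$. Number the edges at each $v\in V$ by the elements of $\mathbb Z_D$, and let $r(e)$ be the number of edge $e$.

Identify each $\omega\in\mathbb Z_D^{\Sigma_V}$ with the indicator vector of the set $\{(b,\omega_b):b\in\Sigma_V\}$. These vectors have dimension at most $Q^2$. Apply Fact 2 to all of them, and close the resulting subset under addition of $(1,\dots,1)$ modulo $D$. Call the result $\Omega$. For every $b$ and $r$, exactly $|\Omega|/D$ of its elements have $\omega_b=r$. Moreover,

$$
\Delta:=D_U|\Omega|/D\le K_2(Q^3/p)\ln(Q^2/p)\le\delta .
$$

There is one period. The products are the pairs $(v,\omega)\in V\times\Omega$, each with demand 1. The CUs are the pairs $(u,a)\in U\times\Sigma_U$. CU $(u,a)$ yields one unit of $(v,\omega)$ when $e=uv$ is an edge and $\omega_{\pi_e(a)}=r(e)$. Each CU thus yields exactly $\Delta$ products, and there are $|U|\Delta$ products in all.

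Every CU has the same rational fixed cost $f\in[f^*,(1+1/L)f^*]$ and the same rational variable cost $c\in[c^*,(1+1/L)c^*]$. The holding cost is $\kappa c/\Delta$, and disposal is forbidden. The instance belongs to $\mathcal C(\delta,\kappa)$. Since $\Omega$, $f$ and $c$ depend only on $\delta$ and $\kappa$, the reduction is polynomial.

*Satisfiable instances.* For each $u$, make one unit of CU $(u,a)$, where $a$ is the label of $u$. If $v$ has label $b$, then product $(v,\omega)$ is made exactly once, through the edge numbered $\omega_b$. Hence $\mathrm{OPT}\le(1+1/L)|U|$.

*Instances of value at most $\eta$.* Consider any feasible plan, and let $\mathcal L(u)=\{a:x_{u,a}>0\}$. Let $\lambda_v$ and $\mu_v$ be the averages of $|\mathcal L(u)|$ and $\sum_ax_{u,a}$ over the neighbors $u$ of $v$. The total ending inventory is $\Delta(\sum_{u,a}x_{u,a}-|U|)$. By regularity of the graph, the cost of the plan is at least

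$$
\frac{|U|}{|V|}\sum_{v\in V}\big(f\lambda_v+c\beta(\mu_v)\big). \tag{7}
$$

Fix $v$. For each edge $e=uv$, put $W_{b,r(e)}=\sum_{a:\pi_e(a)=b}x_{u,a}$. The output of product $(v,\omega)$ is $\sum_bW_{b,\omega_b}$, and its average over $\Omega$ is $\mu_v$. Hence $\mu_v\ge1$, and every term of (7) is nonnegative.

Now draw $\omega$ uniformly from all of $\mathbb Z_D^{\Sigma_V}$. The variables $Z_b=W_{b,\omega_b}$ are independent, and their means sum to $\mu_v$. The probability $p_b=\Pr(Z_b>0)$ is the fraction of edges $e=uv$ with $b\in\pi_e(\mathcal L(u))$, so $\sum_bp_b\le\lambda_v$. There are three cases.

1. Suppose $\lambda_v>\ell$. Then $f\lambda_v\ge\rho$.

2. Suppose $\lambda_v\le\ell$ and $p_b\le1/\ell$ for all $b$. Then Proposition 2 applies. By feasibility, the halfspace $\sum_bW_{b,\omega_b}<1$ misses $\Omega$, so it has probability less than $p$. Hence $\lambda_v\psi(\mu_v)>L'$, and in particular $\mu_v>1$. Proposition 3 gives $f\lambda_v+c\beta(\mu_v)\ge(L'/L)\rho$.

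3. Suppose $\lambda_v\le\ell$ and $p_b>1/\ell$ for some $b$. Give $v$ this label $b$.

To bound the frequency of Case 3, give each $u$ a uniformly random label from $\mathcal L(u)$ if this set is nonempty. Label all remaining vertices arbitrarily. At a vertex $v$ in Case 3, at most a fraction $1/(2\ell)$ of the neighbors have $|\mathcal L(u)|>2\ell^2$. So at least a fraction $1/(2\ell)$ of its edges are each satisfied with probability at least $1/(2\ell^2)$. The fraction of vertices in Case 3 is therefore at most $4\ell^3\eta=1/L$.

By (7), $\mathrm{OPT}\ge(1-1/L)(L'/L)\rho|U|$. By (6), the ratio of this bound to $(1+1/L)|U|$ exceeds (3) when $K_0$ is large enough. □

## 3 An Alternative Formulation and Its Properties

### 3.1 The Formulation

For $t\ge t(o)$, let $\Phi_{ot}^j$ be the amount of demand $d_t^j$ served by run $o$. Set $\Phi_{ot}^j=0$ for $t<t(o)$, and write $w_o^j=\sum_t\Phi_{ot}^j$. The fixed, variable, holding and surplus costs are

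$$
F=\sum_of_oy_o,\qquad C=\sum_oc_ox_o,\qquad G=\sum_jG^j,\qquad S=\sum_{o,j}\gamma_o^j(\alpha_o^jx_o-w_o^j),
$$

where $G^j=\sum_{o,t}(H_t^j-H_{t(o)}^j)\Phi_{ot}^j$. The relaxation, with optimal value LP, is

$$
\begin{aligned}
\textbf{PL:}\quad\text{minimize}\quad&F+C+G+S\\
\text{subject to}\quad&\textstyle\sum_o\Phi_{ot}^j=d_t^j&&\forall j,t,&&(8)\\
&w_o^j\le\alpha_o^jx_o&&\forall o,j,&&(9)\\
&\Phi_{ot}^j\le d_t^jy_o&&\forall o,j,t,&&(10)\\
&x,y,\Phi\ge0.
\end{aligned}
$$

It has $O(\delta|I|T^2)$ nontrivial variables and constraints, and it has an optimal solution with $y\le1$. When $g\equiv\infty$, it is the relaxation of formulation IP4 of Pamuk et al., with their setup constraints replaced by the classical variable upper bounds (10).

With binary $y$, PL is equivalent to IP. In one direction, decompose the flow of each product in a plan into paths that start at runs. Paths ending at demands define $\Phi$, and every other path from run $o$ costs at least $\gamma_o^j$ per unit. In the other direction, set $x_o=0$ whenever $y_o=0$, and route each surplus unit in the way that attains $\gamma_o^j$. Neither transformation increases the cost.

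**Remark.** The $(l,S,j)$ inequalities of Pamuk et al. cannot take the place of (10). Take one product, two periods, demands $(1,M)$, zero holding costs, and two CUs of unit yield. In period 1 their costs $(f,c)$ are $(1,0)$ and $(0,1)$. In period 2 both are free. Then $\mathrm{OPT}=1$.

Their relaxation admits $x_1^1=1$, $y_1^1=1/(M+1)$, $x_2^2=M$ and $y_1^2=y_2^2=1$, at cost $1/(M+1)$. The $(l,S,j)$ inequalities involve only inventories and the total production and total setups of each period. This point has the same inventories and production totals as the integer plan that uses CU 2 in both periods, and at least its setup totals. It therefore satisfies all of them.

### 3.2 The Structure of Fractional Solutions

We first give the setup variables a small common denominator.

**Proposition 4.** *Let $0<\varepsilon\le1$ be rational, let $\xi=\varepsilon/(4(1+\kappa))$, and let $N\ge|I|T/\xi^2$ be an integer. A solution of PL can be modified so that every $Ny_o$ is an integer and $x_o=0$ whenever $y_o=0$. Its cost grows by a factor of at most $1+\varepsilon$.*

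*Proof.* Set to zero all variables of the runs with $y_o<\xi/(|I|T)$. By (10), each demand loses at most a fraction $\xi$ of its supply. Restore (8) by scaling the remaining assignments of each demand by a factor in $[1,1/(1-\xi)]$. Divide the remaining $x_o$ and $y_o$ by $1-\xi$, and round $y_o$ up to a multiple of $1/N$. The result is feasible.

The rounding adds at most $1/N\le\xi y_o$. Hence $F$ grows by a factor of at most $1+3\xi$, and $C$ and $G$ by a factor of at most $1+2\xi$. No $w_o^j$ of a remaining run decreases, so by (1) the cost $S$ grows by at most $2\xi\kappa C$. The total factor is at most $1+3(1+\kappa)\xi\le1+\varepsilon$. □

Fix such a solution. Split each run $o$ into $Ny_o$ identical *slices*, and write $o(k)$ for the run of slice $k$. The slices are common to all products.

Now fix a product and drop its superscript. Lay out its demands as consecutive half-open segments of a *demand line* $[0,D)$, where $D=\sum_td_t$. We use reverse chronological order, so period $T$ comes first. For a slice $k$ of run $o$, define

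$$
e_k=\sum_{t\ge t(o)}d_t,\qquad u_k=w_o/y_o .
$$

The slice can serve exactly the points of $[0,e_k)$.

In PL, a run may spread its output over the demands in an arbitrary pattern. The next proposition shows that two intervals per slice suffice. Its construction is the scheduling rule of Sahni (1979), with slices as jobs, $u_k$ as processing times and $e_k$ as due dates. We include a proof because we need the bound for each individual slice.

**Proposition 5.** *In time polynomial in the input size, $N$ and the number of slices, one can find sets $A_k\subseteq[0,e_k)$ with the following properties. Each $A_k$ is a union of at most two disjoint half-open intervals and has length $u_k$. Every point of $[0,D)$ belongs to exactly $N$ of the sets.*

*Proof.* For a slice $k$ of run $o$, let $\phi_k$ equal $\Phi_{ot}/(d_ty_o)$ on the segment of period $t$. By (10), $0\le\phi_k\le1$. The function $\phi_k$ vanishes outside $[0,e_k)$ and has integral $u_k$. By (8), $\sum_k\phi_k=N$ on $[0,D)$.

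Put $\sigma_k=e_k-u_k\ge0$ and $M_k(\tau)=|[\sigma_k,e_k)\cap[0,\tau)|$. Then $M_k(\tau)\le\int_0^\tau\phi_k$, and so $\sum_kM_k(\tau)\le N\tau$.

Slices with $u_k=0$ receive the empty set. We place the others on $N$ tracks, in nondecreasing order of $e_k$. Each track is filled from 0 up to its current *load*, which starts at 0. We maintain two invariants. First, no load exceeds the value $e_k$ of the last slice placed. Second,

$$
R(\tau):=\sum_{\text{tracks}}(\tau-\text{load})^+\ \ge\sum_{k\text{ unplaced}}M_k(\tau)\qquad\text{for all }\tau\ge0. \tag{11}
$$

Inequality (11) holds initially.

Let $k$ be the next slice. Since $M_k(\tau)>0$ for all $\tau>\sigma_k$, some load is at most $\sigma_k$. Let $a$ be the largest such load. Let $b$ be the smallest load greater than $\sigma_k$, or let $b=e_k$ if there is none. Put $a'=a+b-\sigma_k\in(a,b]$ and

$$
A_k=[a,a')\cup[b,e_k).
$$

This set has length $u_k$. Raise one load from $a$ to $a'$. If $b$ was chosen as a load, raise that load to $e_k$. The first invariant is preserved.

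Let $\widetilde R$ and $M$ be the new left and right sides of (11). Then $\widetilde R(\tau)=R(\tau)-|A_k\cap[0,\tau)|$. For $\tau\le a$ and for $\tau\ge b$, the subtracted term equals $M_k(\tau)$, so $\widetilde R\ge M$ there.

On $[a,b]$ the function $M$ is convex and piecewise linear with integer slopes, because every unplaced slice $k'$ has $e_{k'}\ge b$. If $r$ of the old loads were at most $\sigma_k$, then $\widetilde R$ has slope $r-1$ on $[a,a']$ and slope $r$ on $[a',b]$. There are two cases.

- If the left slope of $M$ at $a'$ is at most $r-1$, then $\widetilde R-M$ is nondecreasing on $[a,a']$.
- Otherwise that slope is at least $r$, and $\widetilde R-M$ is nonincreasing on $[a',b]$.

In both cases $\widetilde R(a')\ge M(a')$. On each of the two intervals, $\widetilde R-M$ is concave and nonnegative at both ends. Thus (11) is preserved.

At the end, all loads are at most $D$, and they sum to $\sum_ku_k=N\sum_ow_o=ND$. So every track is full. The two intervals of a slice are disjoint, and hence the $N$ intervals containing a given point belong to distinct slices. □

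The rearrangement preserves the holding cost. Let $H(\tau)=H_t$ on the segment of period $t$. Then

$$
\sum_k\int_{A_k}\big(H(\tau)-H_{t(o(k))}\big)\,d\tau=N\sum_tH_td_t-N\sum_oH_{t(o)}w_o=NG^j. \tag{12}
$$

Every integrand in (12) is nonnegative, since $A_k\subseteq[0,e_k)$.

## 4 The Rounding Algorithm

The algorithm samples slices and then repairs shortages. This is the method of rounding with alterations, used for covering programs by Chekuri and Quanrud (2019), among others. As in the quasi-uniform sampling of Varadarajan (2010), we want each object to be used in a repair only with small probability.

The obstacle is that an interval may span many periods. It may then be likely to contain a shortage somewhere, even though a shortage is unlikely at each point. We overcome this by using only part of each interval for repairs.

### 4.1 Cores

Fix a product. Call the nonempty intervals of Proposition 5 *pieces*. Order them by left endpoint, breaking ties in a fixed way. Let $m\ge2$ be a divisor of $N$. The *core* of a piece $P$ is the set of points of $P$ that lie in at least $N-N/m$ pieces preceding $P$. We ignore empty cores.

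**Proposition 6.**

(a) *Each core $Z$ is a half-open interval. There is a set $B(Z)$ of $N-N/m$ slices such that $Z\subseteq A_k$ for all $k\in B(Z)$.*

(b) *The cores can be divided into $N/m$ families, each of which partitions $[0,D)$.*

*Proof.* A piece preceding $P$ meets $P$ in a possibly empty initial segment of $P$. These segments are nested. The core of $P$ is therefore the $(N-N/m)$-th longest of them, and it is contained in the $N-N/m$ longest. The corresponding pieces share a point, so they belong to distinct slices. This proves (a).

Each point lies in exactly $N$ pieces, and it lies in the cores of exactly the last $N/m$ of them. At each interior point of the line, therefore, as many cores begin as end. Start with a core beginning at 0, and repeatedly append a core that begins where the previous one ends. This produces a partition of $[0,D)$. Removing it and repeating proves (b). □

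For a core $Z$ of product $j$ whose piece belongs to run $o$, define its *price*

$$
\operatorname{price}(Z)=f_o+\frac{(1+\kappa)c_o}{\alpha_o^j}\,|Z|+\int_Z\big(H^j(\tau)-H^j_{t(o)}\big)\,d\tau .
$$

Here $\alpha_o^j>0$, because the piece is nonempty. By (1), the price bounds the cost of serving any part of the demand in $Z$ by extra production in run $o$. It includes the cost of treating all co-products of that production as surplus.

Run $o$ has at most $2Ny_o$ pieces for product $j$, and their total length is $Nw_o^j\le N\alpha_o^jx_o$. It has pieces for at most $\delta$ products. Summing over the cores of all products and using (12), we obtain

$$
\sum_Z\operatorname{price}(Z)\le N\big(2\delta F+\delta(1+\kappa)C+G\big). \tag{13}
$$

### 4.2 Sampling and Repair

The algorithm has rational parameters $\lambda>1$, $\mu>1$ and $\varepsilon\in(0,1]$. Put $m=\lceil\lambda\rceil$. Let $N$ be the least multiple of $m$ allowed by Proposition 4.

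1. Solve PL with $y\le1$ and apply Proposition 4. For every product $j$, construct the sets $A_k^j$, the cores, and the partitions of Proposition 6.

2. Select each slice independently with probability $\lambda/N$. For each selected slice of run $o$, set up $o$ and make $\mu x_o/(\lambda y_o)$ units of its CU.

3. Let $X^j(\tau)$ be the number of selected slices $k$ with $\tau\in A_k^j$. Each of them serves a fraction $\min\{\mu/\lambda,\,1/X^j(\tau)\}$ of the demand at $\tau$. All other output is surplus.

4. Call a core $Z$ *deficient* if fewer than $\lambda/\mu$ slices of $B(Z)$ are selected. For each product, choose the partition whose deficient cores have the least total price. Serve the remaining demand in each of these cores by extra production in the run of its piece.

By (9), a selected slice $k$ yields at least $(\mu/\lambda)|A_k^j|$ units of each product $j$. So Step 3 is possible for all products at once. It serves no demand late, since $A_k^j\subseteq[0,e_k^j)$.

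In a core that is not deficient, $X^j(\tau)\ge\lambda/\mu$ at every point, so Step 3 serves the whole core. Step 4 serves the rest of the demand line. The plan is thus feasible for every outcome of Step 2.

## 5 Worst-Case Analysis

We bound the four cost components separately. Here $F,C,G,S$ refer to the fractional solution obtained in Step 1.

**Proposition 7.** *Let $\zeta=2\delta(1+\kappa)\lceil\lambda\rceil\exp(1-\lambda\psi(\mu))$. The expected cost of the plan is at most*

$$
(\lambda+\zeta)F+(\beta(\mu)+\zeta)C+(1+\zeta)G+S. \tag{14}
$$

*A plan of cost at most (14) can be found deterministically, in time polynomial in $N$ and the encoding length of the instance and the parameters.*

*Proof.* Let $X$ be the number of selected slices in $B(Z)$ for a core $Z$. By Markov's inequality and $\lambda/m\le1$,

$$
\begin{aligned}
\Pr(X<\lambda/\mu)&\le\mu^{\lambda/\mu}\,\mathbb E\mu^{-X}\\
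&\le\exp\Big(\frac\lambda\mu\ln\mu-\Big(\lambda-\frac\lambda m\Big)\Big(1-\frac1\mu\Big)\Big)\\
&\le\exp(1-\lambda\psi(\mu))=:q .
\end{aligned}
$$

*Cost of Steps 2 and 3.* Let $\Gamma_1$ be this cost, with $f_o$ charged once for every selected slice of $o$. The expected fixed cost is $\lambda F$, and the expected variable cost is $\mu C$.

At every point $\tau$, the count $X^j(\tau)$ is binomial with parameters $N$ and $\lambda/N$. Let $a=\mathbb E\min\{\mu X^j(\tau)/\lambda,1\}$, which does not depend on $j$ or $\tau$. Every point lies in a core, so $1-q\le a\le1$.

By symmetry, each of the $N$ slices covering $\tau$ serves an expected fraction $a/N$ of the demand at $\tau$. By (12), the expected holding cost of the served demand is $aG\le G$. Run $o$ delivers $aw_o^j$ units of product $j$ in expectation. Its expected surplus of that product is therefore

$$
\mu\alpha_o^jx_o-aw_o^j\le(\alpha_o^jx_o-w_o^j)+(\mu-1+q)\alpha_o^jx_o .
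$$

By (1), the expected surplus cost is at most $S+(\mu-1+q)\kappa C$. Since $\beta(\mu)=\mu+\kappa(\mu-1)$, we obtain

$$
\mathbb E\Gamma_1\le\lambda F+(\beta(\mu)+q\kappa)C+G+S .
$$

*Cost of Step 4.* For each product, the cheapest of the $N/m$ partitions costs at most their average. The repair cost is thus at most

$$
\Gamma_2=\frac mN\sum_{Z\text{ deficient}}\operatorname{price}(Z).
$$

By (13), $\mathbb E\Gamma_2\le mq\big(2\delta F+\delta(1+\kappa)C+G\big)$. Adding the two bounds shows that $\mathbb E(\Gamma_1+\Gamma_2)$ is at most (14).

*Derandomization.* There are $O(N|I|T)$ slices. Cut each demand line at all endpoints of pieces and periods. Then $\Gamma_1+\Gamma_2$ is a sum of polynomially many explicit terms. Each term depends only on the number of selected slices in one specified set and on the selection of at most one specified slice.

Given any partial selection, the conditional expectation of such a term is a binomial sum. It can be computed exactly in polynomial time. Fix the slices one at a time, always making a choice that does not increase the conditional expectation of $\Gamma_1+\Gamma_2$. The resulting plan costs at most (14). □

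**Proof of Theorem 1.** Put $\theta=1+\ln(11(1+\kappa)L)/L$. Choose rationals $\varepsilon\in[1/(10L),1/(5L)]$ and $\lambda\in[\theta\rho,(1+\varepsilon)\theta\rho]$ of polynomial encoding length; bisection in (2) gives the accuracy needed. Define $\mu$ by $\beta(\mu)=\lambda$. Then $\mu\ge\mu^*$, and so

$$
\lambda\psi(\mu)\ge\theta\rho\,\psi(\mu^*)=\theta L=\ln\big(11\delta(1+\kappa)L\big).
$$

Since $\lceil\lambda\rceil\le2\lambda$ and $4\exp(1)<11$, we get $\zeta\le\lambda/L$. By Propositions 4 and 7, the plan costs at most

$$
\Big(1+\frac1L\Big)\lambda(1+\varepsilon)\,\mathrm{LP}\le\Big(1+\frac1L\Big)\Big(1+\frac1{5L}\Big)^2\theta\rho\,\mathrm{LP}\le\Big(1+\frac2L\Big)\theta\rho\,\mathrm{LP}.
$$

Finally, $N=O(|I|T(1+\kappa)^2L^2+\lambda)$, which is polynomial in the input size and $\kappa$. □

## 6 Conclusion

We have determined the approximation threshold of lot sizing with co-production as $\delta\to\infty$ with $\ln(1+\kappa)=o(\ln\delta)$. In this range, for given $\delta$ and $\kappa$, planning over any horizon is no harder to approximate than planning one period, to leading order. The plant location relaxation with variable upper bounds attains the threshold. For all fixed $\delta$ and $\kappa$, it gives a constant-factor algorithm.

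Several questions remain open. Our bounds do not determine the best constant for small densities, such as the values 3 and 4 tested by Pamuk et al. (2022). They also do not determine the dependence on $\kappa$ when $\delta$ is fixed, which matters for long horizons without disposal. We do not know whether a fixed number of products permits a constant ratio with no bound on $\kappa$. The computational performance of PL and of the rounding algorithm remains to be tested.
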